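# Sharp Thresholds for Continuous Implicit Functions of Nondifferentiable Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equations $f(x,u)=0$ in Banach spaces are considered, where $f$ is continuous and $f(\cdot,u)$ has at every point a linear approximation $L$ with relative error at most $\alpha$ and with $B_Y\subset L(cB_X)$. No regularity is required of the dependence of $L$ on the point. For a metric parameter space of dimension at most $n$, a continuous implicit function is shown to exist if $\alpha c<1/(2n+1)$ or, when $x$ ranges over a Hilbert space, if $\alpha c<1/(1+2\sqrt n)$. Neither constant can be increased, for any $n$. A version for convex-valued mappings with a closed convex constraint is also proved.

**Key Words.** Implicit function theorems, $\gamma$-G inverse differentiability, linear approximations, continuous selections, covering dimension.

## 1. Introduction

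The subject of this paper is the size of the linearization error that an implicit function theorem can tolerate when the solution is to depend continuously on the parameter. Following Bian (Ref. 1), we call a bounded linear operator $L$ an *$\alpha$-approximation* of $f:X\to Y$ at $x$ if

$$\limsup_{x'\to x}\ \|f(x')-f(x)-L(x'-x)\|/\|x'-x\|\le\alpha. \tag{1}$$

Suppose that $f(\cdot,u)$ has such an approximation at every point, with

$$B_Y\subset L(cB_X), \tag{2}$$

where $B_X,B_Y$ are the open unit balls. The theory of $\gamma$-G inverse derivatives (Refs. 1, 2) shows that, if $\alpha c<1$, then $f(x,u)=0$ can be solved for each $u$ separately. As in Ekeland's surjection theorem (Ref. 3), the solutions are not shown to form a continuous function of $u$.

Continuous solutions are known under assumptions that tie the approximations at nearby points together. Dontchev (Ref. 4) requires the remainder to have a small Lipschitz constant. Ekeland and Séré (Ref. 5) treat Lipschitz, Gâteaux differentiable mappings for which an approximate right inverse at one point remains such, in each direction, at nearby points. In both papers, the normalized error may be any number below 1, and dimension plays no role. For one-point assumptions, Saint Raymond (Ref. 6) proved the local inversion theorem for everywhere differentiable mappings of $\mathbb R^N$ with invertible derivative. That result concerns $\alpha=0$ and as many equations as unknowns.

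Here we show that, under (1) and (2) alone, the tolerable error depends on the number of parameters and on the geometry of $X$. If $f$ is continuous and the parameter space is a metric space of dimension at most $n$, then a continuous implicit function exists provided that

$$\alpha c<\frac1{2n+1},\qquad\text{or that $X$ is a Hilbert space and}\quad \alpha c<\frac1{1+2\sqrt n}. \tag{3}$$

The condition of Ref. 1 is the case $n=0$. Both bounds are optimal. Above either of them, we construct a scalar equation in finitely many unknowns with no continuous solution over the $n$-ball, and an equation in $c_0$ or $\ell_2$ with no continuous solution even locally. In particular, no positive error is tolerable in all dimensions. The case of equality in (3) is not decided for $n\ge1$.

In Section 2, we measure how fast a function can be lowered along an $n$-dimensional family of points. The notion used is a finite-dimensional relative of the weak slope of metric critical point theory (Refs. 7, 8). It is handled with Michael's selection theorem (Ref. 9) and with an iteration modeled on the proof of Ekeland's principle (Ref. 10). Section 3 contains the implicit function theorems. Section 4 contains the examples, which iterate the classical creation of a pair of critical points (Ref. 11).

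## 2. Descent of Finite-Dimensional Families

In this section, $K$ is a closed convex subset of a real Banach space $X$, the set $O\subset K$ is relatively open, and $V:K\to\mathbb R$ is continuous. Let

$$B_K(x,r)=\{x'\in K:\|x'-x\|<r\},\qquad |\nabla V|(x)=\limsup_{K\ni x'\to x}\frac{(V(x)-V(x'))^+}{\|x'-x\|}.$$

We denote by $\mathbb D^n$ the closed Euclidean unit ball, by $\mathbb S^{n-1}$ its boundary, and by $\dim$ the covering dimension. Maps of balls and spheres are always continuous. A pair $(D,T)$ is *$n$-connected* if, for $0\le j\le n$, every map $(\mathbb D^j,\mathbb S^{j-1})\to(D,T)$ is homotopic in $D$, with fixed boundary values, to a map into $T$.

**Definition 2.1.** We say that $V$ is *$\alpha$-convex at $x$* if, for each $\alpha'>\alpha$, there exist a convex function $N:K\to\mathbb R$ and $r>0$ such that

$$|V(x')-N(x')|\le\alpha'\|x'-x\|,\quad\text{for all }x'\in B_K(x,r). \tag{4}$$

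If $\bar x=\sum t_ix_i$ is a convex combination of points of $B_K(x,r)$, then (4) gives

$$V(\bar x)\le\max_iV(x_i)+2\alpha'\sum t_i\|x_i-x\|. \tag{5}$$

**Definition 2.2.** For $\sigma>0$, $p\in K$, and $a,c\in\mathbb R$, let

$$D_\sigma(p,a,c)=\{x\in K:V(x)>a,\ V(x)+\sigma\|x-p\|<c\},$$

and let $D_\sigma[p,a,c]$ be defined by the nonstrict inequalities. We say that $V$ has *$(n,\sigma)$-descent on $O$* if the pair $(D,D\cap\{V<b\})$ is $n$-connected whenever $D=D_\sigma(p,a,c)$, $D_\sigma[p,a,c]\subset O$, and $b>a$. We say that $V$ is *$(n,\tau)$-steep on $O$* if it has $(n,\sigma)$-descent on $O$ for every $\sigma\in(0,\tau)$.

Both properties pass to open subsets of $O$.

We recall Michael's theorem (Ref. 9, Theorem 1.2). A lower semicontinuous mapping from a paracompact space of dimension at most $n$ to the nonempty closed subsets of a complete metric space has a continuous selection if its values are $(n-1)$-connected and equi-$LC^{n-1}$. The last condition means that each neighborhood $\mathcal U$ of a point of a value contains a neighborhood $\mathcal V$ of that point such that, for every value $S$, all spheres of dimension less than $n$ in $S\cap\mathcal V$ contract in $S\cap\mathcal U$.

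**Proposition 2.1.** Let $Z$ be a metric space with $\dim Z\le n$. Let $\mathcal T\subset\mathcal D$ be open subsets of $Z\times K$ whose sections $(D_z,T_z)$ are $n$-connected pairs. Let $\xi:Z\to K$ be continuous, with $\xi(z)\in D_z$. Then there is a homotopy $h_s:Z\to K$, $0\le s\le1$, such that

$$h_0=\xi,\qquad h_s(z)\in D_z,\qquad h_1(z)\in T_z.$$

**Proof.** Let $E=C([0,1],K)$, and let $\mathcal P$ be the open set of all $(z,\pi)\in Z\times E$ such that

$$[\xi(z),\pi(0)]\cup\pi([0,1])\subset D_z,\qquad \pi(1)\in T_z.$$

Evaluation at 0 makes the section $\mathcal P_z$ a fibration over the star-shaped set $\{x:[\xi(z),x]\subset D_z\}$. The fiber over $\xi(z)$ is the space of paths in $D_z$ from $\xi(z)$ to $T_z$. This space is nonempty and $(n-1)$-connected; hence, so is $\mathcal P_z$.

Let $d_0$ be the minimum of 1 and the distance to the complement of $\mathcal P$, and put

$$\Phi(z)=\{(\pi,1/d_0(z,\pi)):\pi\in\mathcal P_z\}\subset E\times\mathbb R.$$

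Then $\Phi$ is lower semicontinuous, and $\Phi(z)$ is closed and homeomorphic to $\mathcal P_z$. The functions $d_0(z,\cdot)$ are all 1-Lipschitz. So every value that passes close enough to a given point $(\pi_0,t_0)$ contains the graph of $1/d_0(z,\cdot)$ over a fixed small convex ball about $\pi_0$, and this graph stays close to $(\pi_0,t_0)$. Therefore, the values are equi-$LC^{n-1}$.

Michael's theorem gives a continuous choice $\pi_z\in\mathcal P_z$. Following first the segment $[\xi(z),\pi_z(0)]$ and then $\pi_z$, we obtain $h$. □

The following special case will be used often. Suppose that $V$ has $(n,\sigma)$-descent on $O$, that $Z$ is a compact metric space with $\dim Z\le n$, and that $\xi:Z\to K$ is continuous. Let $r,\theta>0$ satisfy

$$D_\sigma[\xi(z),\,V(\xi(z))-\sigma r-\theta,\,V(\xi(z))+\theta]\subset O,\quad\text{for all }z\in Z. \tag{6}$$

Then there is a homotopy with $h_0=\xi$, with values in the sets (6), such that

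$$\|h_s-\xi\|\le r+2\theta/\sigma,\qquad V(h_s)+\sigma\|h_s-\xi\|\le V(\xi)+\theta,\qquad V(h_1)\le V(\xi)-\sigma r. \tag{7}$$

We call this *pushing $\xi$ by $r$ at rate $\sigma$, with tolerance $\theta$*. If $e$ is $\sigma$-Lipschitz, then $V+e$ exceeds its initial value by at most $\theta$ during the push. Condition (6) holds for small $\theta$ if $O$ contains all the balls $B_K(\xi(z),r')$ for some $r'>r$.

**Proposition 2.2.** If $|\nabla V|\ge\tau$ on $O$, then $V$ is $(0,\tau)$-steep on $O$.

**Proof.** Let $\sigma<\tau$, and let $D,b$ be as in Definition 2.2. Suppose that $V\ge b$ on the path component $A$ of some $x_1\in D$. Since $A$ is open and closed in $D$, the set

$$S=\{x\in A:V(x)+\sigma\|x-x_1\|\le V(x_1)\}$$

is closed in $K$; indeed, its limit points lie in $D$ by the triangle inequality. Ekeland's principle gives $x_*\in S$ such that no $x\in S$ satisfies $V(x)+\sigma\|x-x_*\|<V(x_*)$. But $|\nabla V|(x_*)>\sigma$ provides points with this property arbitrarily near $x_*$, and they belong to $S$. This is a contradiction. □

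The next result shows that a failure of descent can be detected near a single point. No compactness of $K$ is needed.

**Proposition 2.3.** Let $n\ge1$, let $V$ be $(n-1,\tau)$-steep on $O$, and let $\sigma,\delta>0$ and $\sigma+\delta<\lambda<\tau$. Suppose that $V$ does not have $(n,\sigma)$-descent on $O$. Then there exist $x_*\in O$, $\rho>0$, and a $\sigma$-Lipschitz function $g$ on $X$ with $g(x_*)=0$, having the following property. For every sufficiently small $R>0$ and every $\theta>0$, there is a map $f:\mathbb S^{n-1}\to K$ with

$$\|f-x_*\|\le R,\qquad V(f)\le V(x_*)-\lambda R, \tag{8}$$

which has no extension to $\mathbb D^n$ with values in

$$\{x\in B_K(x_*,\rho):V(x)+g(x)+\delta\|x-x_*\|\le V(x_*)-\theta\}. \tag{9}$$

If $X$ is a Hilbert space, then $g$ is Fréchet differentiable.

**Proof.** There are $D=D_\sigma(p_0,a,c_0)\subset O$, $b>a$, and a map $\psi_0:\mathbb D^n\to D$, with $V<b$ on $\psi_0(\mathbb S^{n-1})$, that cannot be deformed into $\{V<b\}$. Throughout this proof, deformations take place in $D$ and fix the boundary values. Let

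$$g_0(x)=\sigma(\|x-p_0\|^2+\kappa^2)^{1/2},\qquad W=V+g_0.$$

We take $\kappa,\theta_0>0$ so small that $W<c_0-\theta_0$ on $\psi_0(\mathbb D^n)$. For a $\delta$-Lipschitz function $e$, put

$$G(e,c)=\{x\in D:V(x)<b\ \text{ or }\ W(x)+e(x)<c\}.$$

Call $\psi:\mathbb D^n\to D$ *$(e,c)$-blocked* if $\psi(\mathbb S^{n-1})\subset G(e,c)$ and $\psi$ cannot be deformed into $G(e,c)$. Since $W\ge V$, the map $\psi_0$ is $(0,b)$-blocked.

*Step 1.* Suppose that $\psi$ is $(e,c)$-blocked, that $W+e<c^+$ on its image, and that $\varepsilon>0$. We claim that there are $q\in D$, $c'\in\mathbb R$, and an $(e',c')$-blocked map $\psi'$, where $e'=\delta\|\cdot-q\|$, such that

$$V(q)\ge b,\qquad W(q)+e(q)<c^+,\qquad |c'-W(q)|<\varepsilon,\qquad\|\psi'-q\|<\varepsilon, \tag{10}$$

$$(W+e')(\psi')<W(q)+\varepsilon\ \text{ on }\mathbb D^n,\qquad (W+e')(\psi')<c'\ \text{ on }\mathbb S^{n-1}. \tag{11}$$

By the compactness of $\mathbb D^n$, the numbers $c''$ such that $\psi$ can be deformed into $G(e,c'')$ form an open half-line $(m,\infty)$, where $c\le m<c^+$. Choose $r,\eta>0$ with

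$$r<\varepsilon,\qquad\lambda r<(b-a)/2,\qquad \eta<\min\{\varepsilon,\ c^+-m,\ (\lambda-\sigma-\delta)r\}.$$

Deform $\psi$ to a map $\varphi$ into $G(e,m+\eta)$. The compact set $A=\{z:\varphi(z)\notin G(e,m)\}$ misses $\mathbb S^{n-1}$.

For a small $\omega>0$, triangulate $\mathbb D^n$ so that $\varphi$ and $V(\varphi)$ oscillate by less than $\omega$ on each simplex. Call an $n$-simplex *high* if it meets $A$, and let $P$ be the union of the $n$-simplices that meet a high one. For a fine triangulation, $P$ misses $\mathbb S^{n-1}$. Also, $V(\varphi)>b-2\omega$ on $P$.

Push the restriction of $\varphi$ to the $(n-1)$-skeleton of $P$ by $r$ at rate $\lambda$, with tolerance at most $\omega$. For small $\omega$, the corresponding sets (6) lie in $D$, because $\lambda>\sigma$, $\lambda r<(b-a)/2$, and $\varphi(\mathbb D^n)$ is compact in $D$.

Let $\chi$ be the piecewise linear function equal to 1 at the vertices of high simplices and to 0 at all other vertices. The homotopy $h_{\chi(z)s}(z)$ extends to the whole $(n-1)$-skeleton, being stationary outside $P$. Extend it over each $n$-simplex $\Delta$ by a retraction of $\Delta\times[0,1]$ onto $(\Delta\times\{0\})\cup(\partial\Delta\times[0,1])$. This deforms $\varphi$ to a map $\varphi'$ such that $\varphi'(\Delta)$ lies in the union of $\varphi(\Delta)$ and the track of $\partial\Delta$. If the tolerance is small enough, then $\varphi'(\Delta)\subset G(e,m)$ for every $\Delta$ that is not high.

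For a high $\Delta$, choose $q\in\varphi(\Delta\cap A)$, and put $c'=W(q)-\eta$. Then

$$V(q)\ge b,\qquad W(q)+e(q)<m+\eta.$$

By (7), we have

$$\|\varphi'-q\|\le r+O(\omega),\qquad (W+e')(\varphi')\le W(q)+O(\omega)\quad\text{on }\Delta,$$

$$(W+e')(\varphi')\le W(q)-(\lambda-\sigma-\delta)r+O(\omega)\quad\text{on }\partial\Delta,$$

with constants depending only on $\lambda$. So $\psi'=\varphi'|_\Delta$ satisfies (10) and (11) if $\omega$ is small. Moreover, $e\le e(q)+e'$ implies $G(e',c')\subset G(e,m)$. If none of these maps $\psi'$ were $(e',c')$-blocked, we could deform $\psi$ into $G(e,m)$, contrary to the definition of $m$. This proves the claim.

*Step 2.* Starting from $\psi_0$, apply Step 1 repeatedly, with numbers $\varepsilon_j$ whose sum is less than $\theta_0$. We obtain points $p_j$, numbers $c_j$, and $(\delta\|\cdot-p_j\|,c_j)$-blocked maps $\psi_j$, $j\ge1$, with

$$V(p_j)\ge b,\qquad W(p_1)<c_0-\theta_0,\qquad W(p_{j+1})+\delta\|p_{j+1}-p_j\|<W(p_j)+\varepsilon_j.$$

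Hence, $p_j$ converges to a point $x_*$ with $V(x_*)\ge b$ and $W(x_*)<c_0$. In particular, $x_*\in D$. Also, $c_j\to W(x_*)$, and $\psi_j\to x_*$ uniformly.

Choose $\rho$ with $B_K(x_*,\rho)\subset D$, and let

$$E_j=\{x\in B_K(x_*,\rho):W(x)+\delta\|x-p_j\|<c_j\}.$$

For large $j$, the sphere $f_j=\psi_j|_{\mathbb S^{n-1}}$ lies in $E_j$, by (11). It has no extension to $\mathbb D^n$ in $E_j$, since $\psi_j$ could be deformed linearly to such an extension within $B_K(x_*,\rho)$.

Let $R<\rho/2$ and $\theta>0$. Choose $\lambda'\in(\lambda,\tau)$ and $R'\in(\lambda R/\lambda',R)$. Push $f_j$ by $R'$ at rate $\lambda'$, with a tolerance so small that the track stays in $E_j$. The resulting sphere $f$ has no extension in $E_j$ either. For large $j$, it satisfies (8), and $E_j$ contains the set (9) with $g=g_0-g_0(x_*)$. □

Below, the *cone* over a map $f:\mathbb S^{n-1}\to K$ is the extension $\psi(sz)=sf(z)+(1-s)f(z_0)$, where $z_0\in\mathbb S^{n-1}$ is fixed.

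**Proposition 2.4.** Let $n\ge1$, and let $V$ be $(n-1,\tau)$-steep on $O$.

(i) If $V$ is $\alpha$-convex at each point of $O$ and $\tau>2\alpha$, then $V$ is $(n,\tau-2\alpha)$-steep on $O$.

(ii) If $\sigma_1\le\tau$ and $V$ is $(n,\sigma_1)$-steep on a neighborhood of each point of $O$, then $V$ is $(n,\sigma_1)$-steep on $O$.

**Proof.** (i) Suppose that descent fails for some $\sigma<\tau-2\alpha$. Choose $\alpha'>\alpha$, $\delta$, and $\lambda$ with $\sigma+\delta+2\alpha'<\lambda<\tau$. Apply Proposition 2.3 with a small $R$ and $\theta=(\lambda-2\alpha'-\sigma-\delta)R$. By (5) and (8), the cone $\psi$ over $f$ satisfies

$$V(\psi)\le V(x_*)-(\lambda-2\alpha')R.$$

So $\psi$ lies in (9), a contradiction.

(ii) Suppose that descent fails for some $\sigma<\sigma_1$. Apply Proposition 2.3 with $\sigma+\delta<\lambda<\sigma_1$ and $\theta=(\lambda-\sigma-\delta)R/2$. Fix $t<\rho/3$ such that $V$ is $(n,\sigma_1)$-steep on $B_K(x_*,3t)$. For $R$ much smaller than $t$, push the cone over $f$ by $t$ at rate $\lambda$, with a small tolerance. The track of $f$ lies in (9). On the final disk,

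$$V+g+\delta\|\cdot-x_*\|\le V(x_*)-(\lambda-\sigma-\delta)t+o(1),\quad\text{as }R\to0.$$

Together, the track and the disk extend $f$ in (9), a contradiction. □

In a Hilbert space, the loss is smaller. The reason is that the points where descent fails must follow a ray approximately, and (5) can then be centered near any point of that ray.

**Proposition 2.5.** Under the assumptions of Proposition 2.4(i), if $X$ is a Hilbert space, then $V$ is $(n,\sqrt{\tau^2-4\alpha^2})$-steep on $O$.

**Proof.** Let $0<\sigma_1<\sqrt{\tau^2-4\alpha^2}$. Choose $\alpha'>\alpha$, $\lambda$, and $\beta\in(0,1/4)$ with

$$\lambda_0:=\sqrt{\sigma_1^2+4\alpha'^2}<\lambda<\tau,\qquad10\alpha'\beta<(\lambda-\lambda_0)/2.$$

Let $\Sigma$ be the set of points of $O$ having no neighborhood on which $V$ is $(n,\sigma_1)$-steep. It is closed in $O$, and $V$ is $(n,\sigma_1)$-steep on $O\setminus\Sigma$ by Proposition 2.4(ii). It suffices to prove that $\Sigma$ is empty. Suppose otherwise.

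Let $\Sigma_m$ consist of the points of $\Sigma$ at which (4) holds with this $\alpha'$, with $r=1/m$, and with some convex $N$. By the Baire theorem, there are $m$ and an open set $O'\subset O$ such that

$$\emptyset\ne\Sigma\cap O'\subset\overline{\Sigma_m}.$$

Let $\sigma_2$ be the largest number such that $V$ is $(n,\sigma_2)$-steep on $O'$. Then $0<\tau-2\alpha\le\sigma_2<\sigma_1$. Put $\mu=(\sigma_1+\sigma_2)/2$.

Let $\varepsilon>0$ be small in terms of the numbers chosen so far; the constants in the $O(\cdot)$ terms below depend only on those numbers. Descent fails on $O'$ for some $\sigma\in[\sigma_2,\sigma_2+\varepsilon)$. Apply Proposition 2.3 on $O'$ with $\delta=\varepsilon$. We may suppose that $x_*=0$ and $V(0)=0$.

Write $\nabla g(0)=\nu w$, with $\|w\|=1$ and $0\le\nu\le\sigma$, and put

$$e(x)=\nu\langle w,x\rangle+2\varepsilon\|x\|.$$

This function is Lipschitz with constant $\sigma_2+3\varepsilon<\mu$. After decreasing $\rho$, we have $B_K(0,\rho)\subset O'$, and the spheres $f$ of (8) have no extension in

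$$\{x\in B_K(0,\rho):V(x)+e(x)\le-\theta\}. \tag{12}$$

*Step 1.* We prove that

$$d(tw,\Sigma)\le4\beta t,\quad\text{for all sufficiently small }t>0. \tag{13}$$

Take $f$ for $R=\sqrt\varepsilon\,t$ and $\theta=\varepsilon t$. By (5) at 0, its cone $\psi$ satisfies $V(\psi)\le(2\alpha'-\lambda)R\le0$. In the two pushes below, the tolerances are taken so small that both error terms in (7) are at most $\varepsilon t$.

Push $\psi$ by $t$ at rate $\sigma_2-\varepsilon$. On the track of $f$,

$$V+e\le-(\lambda-\mu)\sqrt\varepsilon\,t+O(\varepsilon t)\le-3\varepsilon t.$$

The final disk $\psi_1$ satisfies

$$\|\psi_1\|\le(1+2\sqrt\varepsilon)t,\qquad (V+e)(\psi_1)\le-\sigma_2t+\sigma_2\langle w,\psi_1\rangle^++O(\varepsilon t).$$

Thus $(V+e)(\psi_1)\le O(\sqrt\varepsilon\,t)$ everywhere. At points where $\|\psi_1-tw\|\ge\beta t$, we have

$$\langle w,\psi_1\rangle\le(1-\beta^2/2+O(\sqrt\varepsilon))t,$$

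and therefore $(V+e)(\psi_1)\le-3\varepsilon t$.

Suppose that $d(tw,\Sigma)>4\beta t$. Then the restriction of $\psi_1$ to $Z=\{z:\|\psi_1(z)-tw\|\le2\beta t\}$ can be pushed by $\beta t$ at rate $\mu$, within $O\setminus\Sigma$. Multiply the time of this homotopy by a continuous function $\chi:\mathbb D^n\to[0,1]$ that equals 1 where $\|\psi_1-tw\|\le\beta t$ and 0 where $\|\psi_1-tw\|\ge2\beta t$. We obtain a disk $\psi_2$. Where $\chi=1$,

$$(V+e)(\psi_2)\le-(\mu-\sigma_2)\beta t+O(\sqrt\varepsilon\,t)\le-\varepsilon t.$$

Elsewhere on $\psi_2$, and on the new track of the boundary, $V+e\le-2\varepsilon t$. The two tracks and $\psi_2$ extend $f$ in (12). This contradiction proves (13).

*Step 2.* Now take $f$ for a small $R$ and $\theta=(\lambda-\lambda_0)R/4$. Let $\bar x=\sum t_ix_i$ be a convex combination of values of $f$, and let $t=\langle w,\bar x\rangle^+\in[0,R]$. By (13), which also shows that $0\in\Sigma$, there is $q\in\Sigma_m$ with $\|q-tw\|<5\beta R$. Since

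$$\sum t_i\|x_i-tw\|^2\le R^2-2t\langle w,\bar x\rangle+t^2=R^2-t^2,$$

inequality (5), centered at $q$, gives

$$\begin{aligned}
V(\bar x)+e(\bar x)&\le-\lambda R+2\alpha'\sqrt{R^2-t^2}+\sigma_1t+(10\alpha'\beta+2\varepsilon)R\\
&\le-(\lambda-\lambda_0-10\alpha'\beta-2\varepsilon)R\le-\theta.
\end{aligned}$$

So the cone over $f$ lies in (12). This contradiction shows that $\Sigma$ is empty. □

## 3. Implicit Function Theorems

We now apply Section 2 to the distance from 0 to $F(x,u)$. Recall from Ref. 1 that $\Gamma:Y\to X$ is a *$\gamma$-G inverse derivative* of a set-valued mapping $F$ at $x$ if, for each $y\in Y$ and all small $t>0$ with $x+t\Gamma y$ in the domain of $F$,

$$F(x)+ty+o(t)\subset F(x+t\Gamma y)+t\gamma\|y\|\overline B_Y. \tag{14}$$

Let $H$ denote the Hausdorff distance. The following conditions will be used.

(H1) $X,Y$ are Banach spaces, $K\subset X$ is closed and convex, $\Omega\subset K$ is relatively open, and $U$ is a metric space with $\dim U\le n$.

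(H2) $F:K\times U\to2^Y$ has nonempty closed convex values and is continuous with respect to $H$.

(F1) There are $\gamma\in[0,1)$ and $M>0$ such that, for each $(x,u)\in\Omega\times U$, the mapping $F(\cdot,u)$ has a $\gamma$-G inverse derivative $\Gamma$ at $x$. For each $y$, we have $\|\Gamma y\|\le M\|y\|$, and $x+t\Gamma y\in K$ for small $t>0$.

(F2) There is $\alpha\ge0$ such that, for each $(x,u)\in\Omega\times U$, some bounded linear operator $L:X\to Y$ satisfies

$$\limsup_{K\ni x'\to x}\ H\big(F(x',u),\,F(x,u)+L(x'-x)\big)/\|x'-x\|\le\alpha.$$

**Theorem 3.1.** Suppose that (H1), (H2), (F1), (F2) hold, and let $\sigma_0=(1-\gamma)/M$. Suppose that one of the following cases occurs, and define $\sigma_n$ accordingly:

(i) $\gamma+2n\alpha M<1$, and $\sigma_n=\sigma_0-2n\alpha$;

(ii) $X$ is a Hilbert space, $\gamma+2\sqrt n\,\alpha M<1$, and $\sigma_n=(\sigma_0^2-4n\alpha^2)^{1/2}$.

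Let $0<\sigma<\sigma_n$, let $\xi:U\to K$ be continuous, and put $v(u)=d(0,F(\xi(u),u))$. Assume that

$$\{x\in K:\|x-\xi(u)\|\le v(u)/\sigma\}\subset\Omega,\quad\text{for all }u\in U. \tag{15}$$

Then there is a continuous function $x:U\to K$ such that

$$0\in F(x(u),u),\qquad\|x(u)-\xi(u)\|\le v(u)/\sigma,\quad\text{for all }u\in U. \tag{16}$$

**Proof.** The function $V_u(x)=d(0,F(x,u))$ is continuous in $(x,u)$. Fix $u$ and a point $x$ of $O_u=\Omega\cap\{V_u>0\}$. The function $x'\mapsto d(0,F(x,u)+L(x'-x))$ is convex. So (F2) shows that $V_u$ is $\alpha$-convex at $x$.

Let $y_0,y_1\in F(x,u)$. Apply (14) with $y=-y_0$ to the point $(1-t)y_1+ty_0\in F(x,u)$, and take the infimum over $y_1$. This gives

$$V_u(x+t\Gamma y)\le(1-t)V_u(x)+t\gamma\|y_0\|+o(t).$$

Since $\|\Gamma y\|\le M\|y_0\|$ and $\|y_0\|$ can be taken arbitrarily close to $V_u(x)$, we obtain $|\nabla V_u|(x)\ge\sigma_0$. By Proposition 2.2 and $n$ applications of Proposition 2.4(i) or Proposition 2.5, the function $V_u$ is $(n,\sigma_n)$-steep on $O_u$.

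Choose $\varepsilon>0$ with $\sigma'=(1+\varepsilon)\sigma<\sigma_n$. The open set $U_0=\{v>0\}$ has dimension at most $n$. Starting from $\xi_0=\xi$, we construct continuous functions $\xi_j:U_0\to K$ such that $v_j(u)=V_u(\xi_j(u))$ satisfies

$$0<v_{j+1}<v_j/2,\qquad v_{j+1}+\sigma'\|\xi_{j+1}-\xi_j\|\le v_j+2^{-j-1}\varepsilon v. \tag{17}$$

Given $\xi_j$, form with $V_u$ the sets

$$D_u=D_{\sigma'}\big(\xi_j(u),\ v_j(u)/4,\ v_j(u)+2^{-j-1}\varepsilon v(u)\big),\qquad T_u=D_u\cap\{V_u<v_j(u)/2\}.$$

Adding the earlier inequalities (17), we see that every point $x$ of the corresponding set $D_{\sigma'}[\,\cdot\,]$ satisfies $\sigma'\|x-\xi(u)\|\le(1+\varepsilon)v(u)$. By (15), that set lies in $O_u$. Hence, $(D_u,T_u)$ is $n$-connected, and Proposition 2.1 provides $\xi_{j+1}=h_1$.

By (17), the functions $\xi_j$ converge locally uniformly on $U_0$ to a continuous function $x$ satisfying (16). Put $x=\xi$ outside $U_0$. The estimate in (16) shows that $x$ is continuous on $U$. □

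**Corollary 3.1.** Let $X,Y,U$ be as in (H1), let $x_0\in X$ and $0<\delta\le\infty$, and let $K=\{x:\|x-x_0\|\le\delta\}$. Let $f:K\times U\to Y$ be continuous. Suppose that each $f(\cdot,u)$ has, at every $x$ with $\|x-x_0\|<\delta$, an $\alpha$-approximation satisfying (2). Suppose that (3) holds, and define $\sigma_n$ as above with $\sigma_0=1/c-\alpha$. Then, for each $\sigma\in(0,\sigma_n)$, there is a continuous function $x$ on $\{u:\|f(x_0,u)\|<\sigma\delta\}$ such that

$$f(x(u),u)=0,\qquad\|x(u)-x_0\|\le\|f(x_0,u)\|/\sigma.$$

**Proof.** Let $M>c$. At each point, choose $\Gamma y$ with $L\Gamma y=y$ and $\|\Gamma y\|\le M\|y\|$. As in Proposition 2.1 of Ref. 1, this is an $\alpha M$-G inverse derivative. Apply Theorem 3.1 on the indicated open subset of $U$, with $\xi\equiv x_0$ and with $M$ close to $c$. □

**Remark 3.1.** If $f(x_0,u_0)=0$, the corollary gives a continuous implicit function near $u_0$ with $x(u_0)=x_0$. If $\delta=\infty$, it gives one on all of $U$. In Theorem 3.1, the function $x$ agrees with $\xi$ wherever $\xi$ is already a solution. The pointwise existence theorems of Ref. 1 need neither (F2) nor the convexity and continuity in (H2), so they are not contained in Theorem 3.1.

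## 4. Sharpness of the Thresholds

For $n=0$, the equation $1=0$ shows that $\alpha c<1$ cannot be relaxed. We now treat $n\ge1$.

Let $(p,q)=(\infty,1)$ or $(2,2)$. Each $\mathbb R^N$ carries the $\ell_p$ norm $\|\cdot\|$, linear functionals carry the dual $\ell_q$ norm $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. All quadratic forms are nondegenerate; the index is the number of negative squares. We fix $a,b>0$ and a smooth function $\zeta:\mathbb R\to[0,1]$ with $\zeta(r)=1$ for $r\le2$ and $\zeta(r)=0$ for $r\ge3$. For $N\ge2$, points of $\mathbb R^N$ are written $(r,y)$, with $y=(z,y')\in\mathbb R\times\mathbb R^{N-2}$.

The first proposition produces a saddle that is close to a linear function.

**Proposition 4.1.** Let $1\le i\le N-1$ and $\alpha'>(a+b)/2$. There is a smooth function $\varphi$ on $\mathbb R^{N-1}$ with the following properties.

(a) The function $\varphi(y)-z$ has compact support, and $|\varphi(y)-z|\le\alpha'$.

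(b) $\varphi$ has exactly two critical points $y_+,y_-$. They are nondegenerate, with indices $i$ and $i-1$ and with values $c_+=a$ and $c_-=-b$.

(c) Let $\Phi(r,y)=r\varphi(y/r)$ for $r>0$, and $\Phi(r,y)=z$ for $r\le0$. Let $T$ be linear with $\det T>0$, and let $Q$ be a quadratic form of index $i$ on $\mathbb R^N$. Then some function $\Theta$, smooth and without critical points on $\mathbb R^N\setminus\{0\}$, equals $\Phi\circ T$ near 0 and equals $Q$ outside a bounded set.

**Proof.** Modify the function $t\mapsto t$ on a short interval about $(a-b)/2$, so that it rises to a nondegenerate maximum $a$, falls to a nondegenerate minimum $-b$, and rises again. We obtain a smooth function $v(t)=t+w(t)$ with no other critical points, where $w$ has compact support and $|w|\le\alpha'$.

Let $Q'$ be a quadratic form of index $i-1$ on $\mathbb R^{N-2}$. By dilating a cutoff function, choose a smooth compactly supported $\chi:\mathbb R^{N-2}\to[0,1]$, equal to 1 near 0, such that

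$$|\nabla\chi(y')|\sup|w|<|\nabla Q'(y')|/2,\quad\text{for }y'\ne0. \tag{18}$$

Put

$$\varphi(z,y')=z+\chi(y')\,w(z-Q'(y')).$$

Then (a) holds. In the coordinates $(t,y')$, where $t=z-Q'(y')$, we have $\varphi=t+Q'(y')+\chi(y')w(t)$. By (18), its critical points are given by $y'=0$ and $v'(t)=0$. This proves (b).

For (c), consider first the plane function $S(r,t)=\Phi(r,t,0)$. It is positively homogeneous and smooth off 0, and it has exactly four zeros on the unit circle, all simple. So there is an orientation-preserving diffeomorphism $\omega$ of the circle such that, in polar coordinates,

$$S(\rho,\omega(\theta))=\rho\,m_0(\theta)\cos2\theta,$$

with $m_0$ smooth and positive. Given $\rho_1>0$, choose a smooth family of circle diffeomorphisms $\omega_\rho$, equal to $\omega$ for $\rho\le\rho_1$ and to the identity for large $\rho$. Choose also a smooth function $m(\rho,\theta)>0$ with $\partial_\rho m>0$, equal to $\rho m_0(\theta)$ for $\rho\le\rho_1$ and to $\rho^2$ for large $\rho$. Define $S_1$ by

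$$S_1(\rho,\omega_\rho(\theta))=m(\rho,\theta)\cos2\theta.$$

Then $S_1$ has no critical points off 0. It equals $S$ for $\rho\le\rho_1$, and it equals $Q''=r^2-t^2$ outside a bounded set.

Let $\kappa$ be smooth and positive on $(0,\infty)$, with $\kappa(r)=r$ for $r\le1/2$ and $\kappa(r)=\sqrt r$ for $r\ge1$. For $r>0$, put

$$J(r,t,y')=\zeta(r)\,r\,\chi(y'/\kappa(r))\,w\!\left(\frac{t+Q'(y')}{r}-Q'(y'/\kappa(r))\right),$$

and put $J=0$ for $r\le0$. The support of $J$ is compact and meets $\{r\le0\}$ only at 0. Take $\rho_1$ so large that the disk $\{\rho<\rho_1\}$ contains its projection on the $(r,t)$-plane. The function

$$S_2(r,t)=S_1(r,t)-Q''(r,t)-J(r,t,0)$$

is smooth on $\mathbb R^2$ and has compact support. Let $\chi_1$ be a cutoff function equal to 1 near the projection of $\operatorname{supp}J$ on the $y'$-space, and satisfying (18) with $S_2$ in place of $w$. Define

$$\Theta_0(r,t,y')=Q'(y')+Q''(r,t)+\chi_1(y')S_2(r,t)+J(r,t,y').$$

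This function has no critical points off 0, for the following reasons.

- On $\{y'=0\}$, it equals $S_1$.
- If $y'\ne0$, and either $r\ge1$ or the point is outside $\operatorname{supp}J$, then $\partial_{y'}\Theta_0\ne0$ by (18) and its analog for $\chi_1$. Here we use that $J=\zeta r\chi(y'/\sqrt r)w(t/r)$ for $r\ge1$.
- Near a point of $\operatorname{supp}J$ with $0<r<1$, we have $\Theta_0=r\varphi(z/r,y'/\kappa)$, where $z=t+Q'(y')$. Its derivative in $(z,y')$ vanishes only if $y'=0$.

Near 0, $\Theta_0$ equals $\Phi(r,t+Q'(y'),y')$. Outside a bounded set, it equals $Q'+Q''$, which has index $i$. Write $Q=(Q'+Q'')\circ A$, with $A$ linear and $\det A>0$.

Any orientation-preserving germ of a diffeomorphism of $(\mathbb R^N,0)$ extends to a diffeomorphism of $\mathbb R^N$ that equals $A$ outside a bounded set (the disk theorem; see Ref. 12, Chapter 8). Apply this to $T$ followed by $(r,z,y')\mapsto(r,z-Q'(y'),y')$. Composing $\Theta_0$ with the resulting diffeomorphism, we obtain $\Theta$. □

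The function $\Phi$ has slopes $a$ and $b$ along two rays. Transversally to these rays, it has critical points in one variable fewer. Repeating the construction there makes the slopes accumulate. Put

$$s(N,i)=\min\{i^{1/q}b,\ (N-i)^{1/q}a\}.$$

For $1\le i\le N-1$, we have

$$s(N,i)^q\le\min\{a^q+s(N-1,i)^q,\ b^q+s(N-1,i-1)^q\}. \tag{19}$$

**Proposition 4.2.** Let $\alpha>(a+b)/2$, $\varepsilon\in(0,1)$, and $l>0$. Let $Q$ be a quadratic form of index $i$ on $\mathbb R^N$. There is a locally Lipschitz function $\widetilde Q$, equal to $Q$ outside a bounded set, such that at each point at least one of the following holds:

(A) $\widetilde Q$ has an $\alpha$-approximation $L$ with $\|L\|_*\ge l$;

(B) $\widetilde Q$ is differentiable, and $\|D\widetilde Q\|_*\ge(1-\varepsilon)s(N,i)$.

**Proof.** If $i=0$ or $i=N$, take $\widetilde Q=Q$. This includes the case $N=1$. We argue by induction on $N$ and suppose that $1\le i\le N-1$.

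Choose $\alpha'\in((a+b)/2,\alpha)$, and take $\varphi,\Phi$ from Proposition 4.1. Let $Q_\pm$ be the quadratic Taylor terms of $\varphi$ at $y_\pm$. The induction hypothesis, with $(\alpha',\varepsilon/2,2l)$, gives functions $\widetilde Q_\pm$. The differences $P_\pm=\widetilde Q_\pm-Q_\pm$ are Lipschitz and compactly supported.

By (a) and (b), there is $c_1>0$ with

$$\|D\varphi(y)\|_*\ge c_1\min\{1,\ |y-y_+|,\ |y-y_-|\}. \tag{20}$$

Choose $R_0\ge2l/c_1$ such that $P_\pm$ are supported in $\{|\eta|<R_0\}$. Choose $k>1$ with $k\min\{a,b\}\ge3l$. Let $\mu$ be smooth, with $\mu'\ge1$, $\mu(r)=r$ for $r\le1$, and $\mu(r)=kr$ for $r\ge2$. For a large $\Lambda$, define

$$E(r,y)=\Phi(\mu(r),\Lambda y)+\frac{\zeta(r)\mu(r)}{\Lambda^2}\big[P_+(\eta_+)+P_-(\eta_-)\big],\qquad\eta_\pm=\Lambda\left(\frac{\Lambda y}{\mu(r)}-y_\pm\right),$$

for $r>0$, and $E(r,y)=\Lambda z$ for $r\le0$. This function is positively homogeneous near 0 and is locally Lipschitz. Outside a bounded set, it equals

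$$\Psi(r,y)=\Phi(kr,\Lambda y).$$

We check that $E$ satisfies (A) or (B) everywhere if $\Lambda$ is large.

At the origin, (A) holds with $L=\Lambda z$, because

$$|E-\Lambda z|\le(\alpha'+O(\Lambda^{-2}))|r|,\quad\text{for }r\le1.$$

At the other points outside the two disjoint tubes $\{r>0,\ |\eta_\pm|\le R_0\}$, the function $E$ is smooth, and (20) gives $\|\partial_yE\|_*\ge2l$.

Consider a point of one of the tubes, and omit the subscript of $\eta$. There, $y/\mu=O(1/\Lambda)$ and

$$d\eta=\frac{\Lambda^2}{\mu}\Big(dy-\frac{\mu'y}{\mu}\,dr\Big).$$

Let $L_1$ be the approximation or derivative of $\widetilde Q_\pm$ at $\eta$ provided by (A) or (B). These functionals are uniformly bounded for $|\eta|\le R_0$. Also,

$$\Lambda D\varphi(y_\pm+\eta/\Lambda)=DQ_\pm(\eta)+O(1/\Lambda).$$

By the chain and product rules, $E$ has a linear approximation $L=(L_r,L_y)$ with

$$L_r=\mu'c_\pm+O(1/\Lambda),\qquad L_y=\zeta L_1+(1-\zeta)DQ_\pm(\eta)+O(1/\Lambda),$$

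uniformly in the tube. Its error is at most $\alpha'(1+O(1/\Lambda))\le\alpha$, and the error is zero if $L_1$ is a derivative.

If $r\ge2$, then $|L_r|\ge2l$, and (A) holds. If $r<2$, then $\zeta=1$. In this case, (A) for $\widetilde Q_\pm$ gives (A) for $E$. Also, (B) for $\widetilde Q_\pm$ gives (B) for $E$, by (19) and the identity $\|L\|_*^q=|L_r|^q+\|L_y\|_*^q$.

Fix $\Lambda$. The estimates for $r>3$ and for $r\le0$, together with homogeneity, show that $\|D\Psi\|_*\ge2l$ off 0. It remains to pass from $\Psi$ to $Q$.

Take $\Theta$ from Proposition 4.1(c), equal to $\Psi$ near 0. The norm of $D\Theta$ has a positive lower bound off 0. So, for a large $C\ge1$, the function $C^2\Theta(x/C)$ has derivative of norm at least $l$ off 0. It equals $Q$ outside a bounded set and equals $C\Psi$ in a ball about 0.

In that ball, replace $C\Psi$ by $m(|x|)\Psi(x)$. Here $m$ is smooth, equals 1 near 0, and increases to $C$ before the boundary of the ball is reached. Since $\int_0dt/t$ diverges, we can make $tm'(t)/m(t)$ as small as we wish. The derivative then still has norm at least $l$.

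Finally, in the ball where $m=1$, replace $\Psi$ by $\rho E(x/\rho)$ with a small $\rho>0$. This rescaling preserves (A) and (B), and the two functions agree near the boundary of that ball. The result is $\widetilde Q$. □

**Theorem 4.1.** Let $n\ge1$. Suppose that either $p=\infty$ and $\alpha>1/(2n+1)$, or $p=2$ and $\alpha>1/(1+2\sqrt n)$.

(i) There exist $N$ and a continuous function $f:\ell_p^N\times\mathbb R^n\to\mathbb R$ such that each $f(\cdot,u)$ has at every point an $\alpha$-approximation satisfying (2) with $c=1$, but no continuous $x:\mathbb D^n\to\ell_p^N$ solves $f(x(u),u)=0$.

(ii) Let $X=c_0$ if $p=\infty$, and $X=\ell_2$ if $p=2$. There is a continuous $\hat f:X\times\mathbb R^n\to X$ with the same approximation property and with $\hat f(0,0)=0$, such that $\hat f(x(u),u)=0$ has no continuous solution on any neighborhood of $u=0$.

**Proof.** We may suppose that $\alpha<1$. The assumption says that $1-\alpha<2\alpha n^{1/q}$. Choose $b<2\alpha$ with $n^{1/q}b>1-\alpha$, then $a\in(0,2\alpha-b)$, and then $N>n$ with $s(N,n)=n^{1/q}b$. Write $x=(x_-,x_+)\in\mathbb R^n\times\mathbb R^{N-n}$ and

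$$Q(x)=|x_+|^2-|x_-|^2.$$

Apply Proposition 4.2 with $l=1$ and $(1-\varepsilon)s(N,n)\ge1-\alpha$. At a point of type (B), with derivative $L_0$, the functional $(1+\alpha/\|L_0\|_*)L_0$ is an $\alpha$-approximation of norm at least 1. Thus $\widetilde Q$ has such an approximation everywhere.

Let $P=\widetilde Q-Q$ be supported in $\{|x|<R_1\}$, with $|P|\le C_0$. Choose $A\ge\max\{1,2R_1,2\sqrt{C_0}\}$, and put $C_1=2C_0+1$. Let $m$ be smooth, with $m(t)=t^2$ for $t\le2A$ and $4A\le m'(t)\le5A$ for $t\ge2A$. The function

$$G(x)=P(x)+m(|x|)Q(x)/|x|^2$$

is Lipschitz and equals $\widetilde Q$ for $|x|\le2A$. For $|x|\ge2A$, with $\kappa=Q(x)/|x|^2$, we have

$$|\nabla G|^2=m'^2\kappa^2+4(m/|x|)^2(1-\kappa^2)\ge16A^2.$$

So $G$ also has everywhere an $\alpha$-approximation of norm at least 1.

(i) For $|u|<1$, put $\hat u=(u,0)\in\mathbb R^N$, $\rho=1/(1-|u|)$, and

$$f(x,u)=\rho\,G(x/\rho-A\hat u)+\rho A^2|u|^2+C_1.$$

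For bounded $x$ and for $|u|$ close to 1, this equals

$$(1-|u|)Q(x)+2A\langle x,\hat u\rangle+C_1.$$

Hence, $f$ extends continuously to $|u|\ge1$ by

$$f(x,u)=2A\langle x,\vartheta(u)\rangle+C_1(2-|u|)^+.$$

Here $\vartheta$ is a continuous field of Euclidean unit vectors, equal to $\hat u$ for $|u|=1$ and to the last basis vector for $|u|\ge2$. Each $f(\cdot,u)$ has everywhere an $\alpha$-approximation of norm at least 1, which is (2) with $c=1$.

If $|u|<1$ and $x_-=\rho Au$, then

$$f(x,u)\ge\rho(A^2|u|^2-C_0)+C_1>0,$$

as one sees by considering $|u|\ge1/2$ and $|u|<1/2$ separately. So a continuous solution $x(u)$ would make

$$u\mapsto Au-(1-|u|)\,x_-(u)$$

a continuous map of $\mathbb D^n$ into $\mathbb R^n\setminus\{0\}$, equal to $Au$ on $\mathbb S^{n-1}$. This contradicts Brouwer's theorem.

(ii) The functions $f(\cdot,u)$ are uniformly Lipschitz. Also, $f(0,u)$ is bounded, since it equals $C_1$ for $1/2\le|u|\le1$. Thus $|f(x,u)|\le C(1+\|x\|)$ for some $C$.

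Split $x\in X$ into consecutive blocks $x^j\in\mathbb R^N$. Put $\varepsilon_j=8^{-j}$ and $u_j=(4\varepsilon_j,0,\dots,0)$, and define

$$\hat f(x,u)=\Big(\varepsilon_jf\big(x^j/\varepsilon_j,\ (u-u_j)/\varepsilon_j\big)\Big)_{j\ge1}.$$

The $j$th component is continuous and is bounded by $C(\varepsilon_j+\|x^j\|)$. Hence, $\hat f$ is continuous with values in $X$, and $\hat f(0,0)=0$.

The balls $\{|u-u_j|\le2\varepsilon_j\}$ are disjoint. So, for each $u$, all components but at most one are the linear functionals $2Ax^j_N$. Approximating the remaining component as in (i), we obtain a block diagonal $\alpha$-approximation that satisfies (2) with $c=1$.

Every neighborhood of 0 contains one of the balls $\{|u-u_j|\le\varepsilon_j\}$. By (i), the $j$th equation has no continuous solution on that ball. □

**Remark 4.1.** Corollary 3.1 was deduced from Theorem 3.1. Hence, the coefficients $2n$ and $2\sqrt n$ in that theorem cannot be decreased. In Theorem 4.1(i), the number $N$ grows as $\alpha$ approaches the threshold. The constants in (3) are therefore optimal for the classes of all Banach spaces and all Hilbert spaces; we do not claim that they are optimal for each fixed $X$.
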